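\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{Fully Adaptive Gaussian Differential Privacy \\ via a Shift in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gaussian differential privacy (GDP) allows the privacy parameter of each data access to be
chosen after seeing the earlier outputs: if the squared parameters sum to at most $B^2$, the
whole interaction is $B$-GDP. This theorem is due to \citet{koskela2023} and, independently,
\citet{smith2022}. We give a short proof directly from the hypothesis testing definition of
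GDP. To any test of the outputs we associate an explicit subset of the plane. The Gaussian
measure of this set is the size of the test, and its measure after a translation of length $B$
bounds the power. A comparison with a half-plane finishes the argument. The proof needs no
privacy loss distributions, convex duality, martingales, Blackwell theorem or earlier
composition result, and it holds for arbitrary measurable output spaces.
\end{abstract}

\section{Introduction}

Composition theorems for differential privacy \citep{dwork2006} control what several accesses
to a dataset reveal together. In a \emph{fully adaptive} composition, a setting introduced by
\citet{rogers2016}, both the mechanisms and their privacy parameters may depend on earlier
outputs. \citet{feldman2021} showed that this freedom costs nothing for R\'enyi differential
privacy. \citet{koskela2023} and \citet{smith2022} proved the same for the Gaussian differential
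privacy (GDP) of \citet{dong2022}, the former with a supermartingale and the latter with an
online simulation. Recently, \citet{regehr2026} and \citet{tran2026} have recovered the theorem
from general results on privacy filters.

GDP is defined by a single inequality between the size and the power of a test. The existing
proofs either convert this inequality into another description of privacy or build on a
previously developed composition theory. We show that both can be avoided.

\subsection{Our Contributions}

\begin{itemize}

\item We prove the fully adaptive composition theorem \citep[Thm.\;11]{koskela2023} by an
induction whose step is the two-line calculation \eqref{eq:size}--\eqref{eq:power}. Besides
Fubini's theorem, it uses only the Neyman--Pearson lemma for a shifted Gaussian in the plane,
whose short proof is included.

\item The argument concerns one ordered pair of datasets, and needs the budget to be respected
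only almost surely on the first of them. The mechanisms need not have densities. The guarantee
for the individual GDP filter follows as a special case, without stopping times.

\end{itemize}

\section{Background}

\subsection{Gaussian Differential Privacy}

We regard the standard normal distribution function $\Phi$ as an increasing bijection from
$[-\infty,\infty]$ onto $[0,1]$, and set $\pm\infty+c=\pm\infty$ for real $c$. A \emph{test} is
a measurable function $\phi$ with values in $[0,1]$. For a pair of distributions $(P,Q)$, its
\emph{size} is $\E_Q\phi$ and its \emph{power} is $\E_P\phi$.

\begin{defn}[\citealt{dong2022}] \label{def:gdp}
Let $0 \le \mu < \infty$. An ordered pair of distributions $(P,Q)$ is $\mu$-GDP if every test
$\phi$ satisfies
\begin{equation} \label{eq:gdp}
\E_P\phi \;\le\; \Phi\big(\Phi^{-1}(\E_Q\phi)+\mu\big).
\end{equation}
A mechanism $\mathcal{M}$ is $\mu$-GDP if the laws of $\mathcal{M}(X)$ and $\mathcal{M}(X')$
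form a $\mu$-GDP pair for all neighbouring datasets $X,X'$.
\end{defn}

This is the original definition by trade-off functions, written for the power instead of the
type II error. Any neighbouring relation may be used. We let ``$\infty$-GDP'' impose no
condition.

\subsection{Shifts of a Gaussian Vector}

The following is the lemma of \citet{neyman1933} for two Gaussians, also known as the Gaussian
shift inequality \citep{kuelbs1998}.

\begin{lem} \label{lem:shift}
Let $Z\sim\mathcal{N}(0,I_2)$, let $h\in\mathbb{R}^2$, and let $A\subset\mathbb{R}^2$ be a Borel
set with $\PP(Z\in A)=\Phi(c)$. Then $\PP(Z+h\in A)\le\Phi(c+\norm{h})$.
\end{lem}

\begin{proof}
For every Borel set $E$ we have $\PP(Z+h\in E)=\E[\mathbf{1}_E(Z)\,\ell(Z)]$, where
$\ell(z)=\exp(\langle h,z\rangle-\norm{h}^2/2)$. The claim is therefore clear if $h=0$ or
$c=\pm\infty$. Otherwise, the half-plane $H=\{z:\langle h,z\rangle>-c\norm{h}\}$ satisfies
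$\PP(Z\in H)=\Phi(c)$ and $\PP(Z+h\in H)=\Phi(c+\norm{h})$. It has the form
$\{\ell>\lambda\}$, so $(\mathbf{1}_A-\mathbf{1}_H)(\ell-\lambda)\le0$ everywhere. Evaluating at
$Z$ and taking expectations gives
\[
\PP(Z+h\in A)-\PP(Z+h\in H)\le\lambda\big(\PP(Z\in A)-\PP(Z\in H)\big)=0. \qedhere
\]
\end{proof}

\section{Fully Adaptive Compositions}

\subsection{Notation and the Existing Proofs} \label{subsec:notation}

A composition of $k$ mechanisms releases $a_m=\mathcal{M}_m(X,a^{(m-1)})$ for $m=1,\ldots,k$,
where $a^{(m)}=(a_1,\ldots,a_m)$ and $a^{(0)}$ is empty. We write $\mathcal{M}^{(k)}(X)$ for the
transcript $a^{(k)}$. The outputs lie in arbitrary measurable spaces, and for each dataset every
step is a Markov kernel. An interaction that halts early is padded with a constant output, which
is $0$-GDP.

Given two datasets $X$ and $X'$, let $P_m(\cdot\mid a^{(m-1)})$ and $Q_m(\cdot\mid a^{(m-1)})$
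be their kernels at step $m$, and let $P$ and $Q$ be the resulting laws of the transcript. Since
the first step has no history, $P_1$ and $Q_1$ are fixed distributions.

\citet{koskela2023} compare $P$ and $Q$ by first converting \eqref{eq:gdp} into bounds on all
hockey-stick divergences, using duality and a symmetry lemma. They express the divergences
through privacy losses, build a supermartingale from the realised loss and the remaining budget,
convolve Gaussian privacy loss distributions, and convert back. \citet{smith2022} start from the
representation of a GDP mechanism as a post-processed Gaussian, which is equivalent to
\eqref{eq:gdp} by Blackwell's theorem. They then simulate all the steps from one Gaussian sample
by an online Cholesky factorisation.

\citet{regehr2026} work with a Bellman equation that splits off the first query, and with
residual budgets. \citet{tran2026} reduce to two steps for totally ordered families of trade-off
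functions. For GDP, the common idea is to condition on the first output and apply ordinary
two-step composition. This is short only if two-step composition is taken as known, and that
result is already the case $k=2$ of the theorem. Its proof by \citet{dong2022} consists of a
comparison lemma for general kernels, the construction of a tensor product of trade-off
functions, and the evaluation of this product for Gaussians.

We keep the conditioning on the first output and the remaining budget from these works. We also
borrow the idea of improving a test one section at a time, which appears in
\citet[Appendix~C of the arXiv version]{dong2022}. Replacing sections by half-lines of the same
Gaussian measure is the symmetrisation of \citet{ehrhard1983}. Our simplification is to write
down the outcome of these replacements explicitly, as one planar set. Its two required
properties can then be read off from Fubini's theorem, and none of the general theory is needed.

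\subsection{Informal Description: Two Orthogonal Shifts}

Any probability can be written as the chance that a standard normal variable falls below a
threshold. Inequality \eqref{eq:gdp} says that changing the dataset raises the threshold by at
most $\mu$. We use this twice. One normal variable stands for all the steps after the first,
and its threshold moves by at most $r=\sqrt{B^2-\mu_1^2}$. An independent one stands for the
first step, and its threshold moves by at most $\mu_1$. The two shifts are orthogonal, so
together they have length $B$.

\subsection{Direct Analysis of Fully Adaptive Compositions}

\begin{thm} \label{thm:main}
Let $0\le B<\infty$. Suppose that for every $m\le k$ and every history $a^{(m-1)}$, the pair
$\big(P_m(\cdot\mid a^{(m-1)}),\,Q_m(\cdot\mid a^{(m-1)})\big)$ is $\mu_m$-GDP, where
$\mu_m=\mu_m(a^{(m-1)})$. If
\[
\sum\nolimits_{m=1}^k\mu_m^2\le B^2 \qquad P\text{-almost surely},
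\]
then $(P,Q)$ is $B$-GDP.
\end{thm}

\begin{proof}
We use induction on $k$. The parameter $\mu_1$ is a constant with $\mu_1\le B$, which settles
$k=1$. Let $k\ge2$, put $r=\sqrt{B^2-\mu_1^2}$, and fix a test $\phi$ of the transcript. Let
$p(a)$ and $q(a)$ be the means of $\phi$ when the first output is set to $a$ and the other steps
are run on $X$ and on $X'$, respectively. Define
\[
u(a)=\Phi^{-1}\big(q(a)\big), \qquad
v(s)=\Phi^{-1}\big(Q_1(u>s)\big), \quad s\in\mathbb{R}.
\]

By Fubini's theorem, for $P_1$-almost every $a$ the last $k-1$ steps, run on $X$, satisfy
$\sum_{m\ge2}\mu_m^2\le r^2$ almost surely. The induction hypothesis for the test
$\phi(a,\cdot)$, and the assumption on $(P_1,Q_1)$ for the test $\mathbf{1}\{u>s\}$, give
\[
p\le\Phi(u+r)\quad P_1\text{-a.s.}, \qquad
P_1(u>s)\le\Phi\big(v(s)+\mu_1\big)\quad\text{for all } s\in\mathbb{R}.
\]

Let $Z=(Z_1,Z_2)\sim\mathcal{N}(0,I_2)$. Since $\Phi(c)=\int\mathbf{1}\{s<c\}\dd\Phi(s)$ for all
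$c\in[-\infty,\infty]$, Fubini's theorem and the two bounds above yield
\begin{align}
\E_Q\phi &= \int\Phi(u)\dd Q_1 = \int Q_1(u>s)\dd\Phi(s)
          = \PP\big(Z_2<v(Z_1)\big), \label{eq:size} \\
\E_P\phi &\le \int\Phi(u+r)\dd P_1 = \int P_1(u>s-r)\dd\Phi(s)
          \le \PP\big(Z_2-\mu_1<v(Z_1-r)\big). \label{eq:power}
\end{align}
In the last step of each line we condition on $Z_1=s$: the two events then have probabilities
$\Phi(v(s))$ and $\Phi(v(s-r)+\mu_1)$.

The set $A=\{(s,t):t<v(s)\}$ is Borel, as $v$ is monotone. With $h=-(r,\mu_1)$, we have shown
that $\E_Q\phi=\PP(Z\in A)$ and $\E_P\phi\le\PP(Z+h\in A)$. Since $\norm{h}=B$,
Lemma~\ref{lem:shift} gives $\E_P\phi\le\Phi\big(\Phi^{-1}(\E_Q\phi)+B\big)$.
\end{proof}

Taking all neighbouring pairs gives the theorem in its original form.

\begin{cor}[{\citealp[Thm.\;11]{koskela2023}}] \label{cor:main}
Let $\mu_m$ be the infimum of those $\mu\ge0$ for which $\mathcal{M}_m(\cdot,a^{(m-1)})$ is
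$\mu$-GDP. If on each dataset $\sum_{m=1}^k\mu_m^2\le B^2$ almost surely, then
$\mathcal{M}^{(k)}$ is $B$-GDP.
\end{cor}

\begin{proof}
The right-hand side of \eqref{eq:gdp} is continuous in $\mu$, so a finite infimum is attained.
Hence Theorem~\ref{thm:main} applies to every ordered pair of neighbours.
\end{proof}

\textbf{Example: two Gaussian mechanisms.} Let $\mu_1,r>0$, $Q=\mathcal{N}(0,I_2)$,
$P=\mathcal{N}((\mu_1,r),I_2)$ and $\phi=\mathbf{1}\{\mu_1a_1+ra_2>\tau\}$. Then
$u(a)=(\mu_1a-\tau)/r$ and $v(s)=-(rs+\tau)/\mu_1$, so $A$ is the half-plane
$\{z:\langle h,z\rangle>\tau\}$. Every inequality in the proof is then an equality, which
recovers the known fact that $B$ cannot be lowered.

\section{Individual GDP Filter}

Because Theorem~\ref{thm:main} treats one pair of datasets, it also covers the individual filter
of \citet{koskela2023}, which follows the design of \citet{feldman2021}.

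At step $m$, each data element $x$ has a cost $c_m(x)\geq 0$, determined by $x$ and, measurably,
by the history $a^{(m-1)}$. The cost is chosen so that for every dataset $S$ containing $x$, the
laws of $\mathcal{M}_m(\cdot,a^{(m-1)})$ on $S$ and on $S$ with $x$ removed form a $c_m(x)$-GDP
pair in both orders. The element is \emph{active} if
\[
c_m(x)^2+\sum\nolimits_{j<m}\mu_j(x)^2\le B^2.
\]
It is charged $\mu_m(x)=c_m(x)$ when active and $\mu_m(x)=0$ otherwise. The filter runs
$\mathcal{M}_m$ on the active elements only.

\begin{cor}[{\citealp[Thm.\;12]{koskela2023}}]
Let $X'$ be obtained from $X$ by removing an element $x$. Then the laws of the filtered
transcripts on $X$ and on $X'$ form a $B$-GDP pair in both orders.
\end{cor}

\begin{proof}
Fix a history. Whether an element is active does not depend on the rest of the dataset. The two
active sets therefore differ by $x$ if $x$ is active, and coincide otherwise. In both cases the
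two laws at step $m$ form a $\mu_m(x)$-GDP pair in either order. By construction,
$\sum_m\mu_m(x)^2\le B^2$ on every transcript, so Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusions}

We have derived fully adaptive composition for GDP from the definition, by comparing each test
with a planar set under a Gaussian shift. Adaptivity is harmless because the first parameter,
and hence the budget left for all later steps, is a constant. The squares of the parameters add
because the first step and the remaining steps translate the set in orthogonal directions.

\appendix

\section{GDP via the Hockey-Stick Divergence}

This appendix is not used in the proofs above. \citet{koskela2023} work with the condition
\begin{equation} \label{eq:hockey}
H_\alpha(P\Vert Q)\le H_\alpha\big(\mathcal{N}(\mu,1)\Vert\mathcal{N}(0,1)\big)
\quad\text{for all }\alpha>0,
\end{equation}
where $H_\alpha(P\Vert Q)=\sup_\phi(\E_P\phi-\alpha\E_Q\phi)$. By reflection, the order of the
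two Gaussians is immaterial. For readers who start from \eqref{eq:hockey}, we recall why it is
the same as \eqref{eq:gdp}, following the duality of \citet{dong2022}.

Let $g(x)=\Phi(\Phi^{-1}(x)+\mu)$ on $[0,1]$. For the Gaussian pair, the supremum is attained by
the indicator of a half-line $(c,\infty)$ with $c\in[-\infty,\infty]$, and such a test of size
$x$ has power $g(x)$. The right-hand side of \eqref{eq:hockey} is thus
$\max_x\,(g(x)-\alpha x)$. So \eqref{eq:hockey} says that every point $(\E_Q\phi,\E_P\phi)$ lies
on or below every supporting line of $g$ with positive slope. The function $g$ is continuous,
increasing and concave, since $g'(\Phi(c))=\exp(-\mu c-\mu^2/2)$. It is therefore the infimum of
these lines, and \eqref{eq:hockey} is equivalent to $\E_P\phi\le g(\E_Q\phi)$ for all $\phi$.

\end{document}
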